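# On Polynomial Multiplication in Orthogonal Bases with Short Product Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giorgi reduced multiplication in Chebyshev basis to two multiplications in monomial basis, using the fact that a product of two Chebyshev polynomials has only two terms. We determine, over any field, all orthogonal bases in which the product of two basis elements has a bounded number of terms. They are those whose Stieltjes series satisfies an equation $AS^2+BS+C=0$, with coprime polynomial coefficients, whose discriminant $\Delta$ divides $2A$ and $B$. For every fixed orthogonal basis with a quadratic Stieltjes series, whether or not this divisibility holds, we reduce multiplication to a bounded number of monomial products and a linear number of other operations. This saves a logarithmic factor over the general conversion algorithms, for instance for the Akhiezer polynomials on several intervals. Over $\mathbb R$ or $\mathbb C$, and with precomputed constants, $\deg\Delta$ products suffice. Finally, we give a linear time reduction in the opposite direction for the same bases.

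## 1 Introduction

Expansions in orthogonal polynomials are a standard way to represent functions. Chebyshev polynomials are the usual choice on one interval, and Akhiezer polynomials play a similar role on a union of intervals [1, 4]. To compute with such expansions, one needs to multiply them.

Let $\mathsf M(n)\ge n$ be the number of field operations used to multiply two polynomials of degree less than $n$ in monomial basis. Bostan, Salvy and Schost convert between an arbitrary orthogonal basis and the monomial basis in $O(\mathsf M(n)\log n)$ operations [8]. For classical families such as Jacobi, Hermite and Laguerre, they need only $O(\mathsf M(n))$ [7]. Multiplication inherits these bounds. Matrix formulas for multiplying without conversion appear in [13], and several fast methods are specific to the Chebyshev basis [2, 6, 15]. In particular, Giorgi [11] obtains the cost $2\mathsf M(n)+O(n)$ directly from the identity

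$$2\,T_iT_j=T_{i+j}+T_{|i-j|}. \tag{1}$$

He closes by observing that his method applies to any basis satisfying (1). This raises a question: *which orthogonal bases have a product formula with a bounded number of terms, and does such a formula always give a fast multiplication?* The second part is not obvious, since a table with $O(n^2)$ nonzero entries only guarantees a quadratic algorithm.

In this work we answer both parts, over an arbitrary field. The answer depends on the Stieltjes series $S$, which is the generating series of the moments.

- The products $p_ip_j$ have boundedly many terms exactly when $S$ is quadratic over the rational functions and its discriminant satisfies a divisibility condition. Otherwise, even the total number of terms in $p_n^2$, $p_np_{n+1}$ and $p_{n+1}^2$ tends to infinity. More generally, $S$ is quadratic exactly when some fixed polynomial $Q\ne0$ makes the number of terms in $Qp_ip_j$ bounded (Theorem 3.1).
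- For a fixed basis with quadratic $S$, multiplication costs $O(\mathsf M(n))$ and needs no conversion (Theorem 4.1). For general Akhiezer bases, the best earlier bound we know is the one given by [8].
- Over $\mathbb R$ or $\mathbb C$, with precomputed constants, the cost is $(\deg\Delta)\,\mathsf M(n)+O(n)$ (Theorem 4.4). For Akhiezer polynomials this is one product per endpoint of the intervals. Giorgi's constant two is the case of a single interval.

Several ingredients have a long history. Product formulas for orthogonal polynomials have been studied mainly for their explicit form and their signs [3]. Functionals with quadratic $S$ are Maroni's second degree forms [16]. They include the Bernstein–Szegő families on one or several intervals [17]. On one interval, Grinshpun [12] characterized these as fixed finite combinations of Chebyshev polynomials.

Writing $p_n$ as a sum of two conjugate algebraic functions goes back to Akhiezer [1]. The fact that products of such functions expand in a window of bounded width is the almost grading of Krichever and Novikov [14]. Proposition 3.2 and Lemma 4.3 are versions of it, proved here without smoothness or genericity assumptions. Couveignes and Lercier [10] used evaluation of elliptic functions to multiply in finite fields with five convolutions, and Section 4.3 is in the same spirit. To our knowledge, the classification and the reductions for orthogonal bases are new.

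*Organization of the paper.* Section 2 collects the facts we need about Stieltjes series. Section 3 proves the classification. Section 4 gives the reductions to the monomial basis, with examples, and Section 5 treats the opposite direction.

## 2 Orthogonal Bases and Their Stieltjes Series

### 2.1 Functions of the Second Kind

Let $\mathbb K$ be a field. An *orthogonal basis* of $\mathbb K[x]$ is a sequence defined by $p_{-1}=0$, $p_0=1$ and

$$p_{k+1}=(x-\beta_k)p_k-\lambda_kp_{k-1},\qquad \lambda_k\neq0\ \text{ for } k\ge1.$$

Rescaling the $p_k$ changes no count of terms, so we keep them monic. An index $k$ *occurs* in $f=\sum c_kp_k$ if $c_k\ne0$, and the *number of terms* of $f$ is the number of such indices. By the recurrence,

$$\deg u\le t\quad\Longrightarrow\quad u\,p_j\in\operatorname{span}\{p_k:|k-j|\le t\}. \tag{2}$$

By Favard's theorem [9], there is a linear form $L$ on $\mathbb K[x]$ with $L(p_ip_j)=0$ for $i\ne j$ and $L(p_k^2)=h_k:=\lambda_1\cdots\lambda_k\neq0$. The *Stieltjes series* is

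$$S=\sum_{k\ge0}L(x^k)\,x^{-k-1}\in\mathbb K((1/x)).$$

For $y\in\mathbb K((1/x))$, let $\deg y$ be its largest exponent, with $\deg0=-\infty$. Let $\{y\}$ be its part with negative exponents. For a polynomial $f$ we have $\{fS\}=\sum_k L(x^kf)x^{-k-1}$. Hence the *functions of the second kind* satisfy

$$q_k:=\{p_kS\}=h_kx^{-k-1}+\text{lower terms}.$$

It follows that $\{fS\}\ne0$ for $f\ne0$, so $S\notin\mathbb K(x)$. The module

$$\Lambda=\mathbb K[x]+\mathbb K[x]\,S$$

is therefore free, and we define $\pi:\Lambda\to\mathbb K[x]$ by $\pi(U+VS)=V$. For $y\in\Lambda$,

$$\pi(y)=\sum_kc_kp_k\quad\Longrightarrow\quad\{y\}=\sum_kc_kq_k. \tag{3}$$

The $q_k$ have distinct degrees, so (3) gives the following rule:

$$y\in\Lambda,\ \deg y\le-m-1\quad\Longrightarrow\quad\text{only indices } k\ge m \text{ occur in }\pi(y). \tag{4}$$

We also have the classical identity

$$p_{k+1}q_k-p_kq_{k+1}=h_k. \tag{5}$$

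Indeed, the terms in $S$ cancel, so the left side is a polynomial, and its leading term is $h_kx^0$. By (5), the coordinates of $q_k,q_{k+1}$ in the basis $1,S$ have a nonzero constant determinant. Thus $q_k,q_{k+1}$ is a $\mathbb K[x]$-basis of $\Lambda$, and $p_k,p_{k+1}$ are coprime.

### 2.2 Quadratic Bases

We call the basis *quadratic* if

$$AS^2+BS+C=0,\qquad A,B,C\in\mathbb K[x],\quad\gcd(A,B,C)=1.$$

Then $A\neq 0$, and the second root $S^*=-B/A-S$ also lies in $\mathbb K((1/x))$. Put

$$\delta=A(S-S^*)=2AS+B,\qquad \Delta=\delta^2=B^2-4AC.$$

We have $\delta\ne0$. Otherwise, since $S\notin\mathbb K(x)$, the characteristic would be $2$ and $B$ would vanish. Then $(AS)^2=AC$ would be a polynomial, and so would $AS$, because squaring acts term by term.

Hence $S\mapsto S^*$ defines an automorphism $y\mapsto y^*$ of $\mathbb K(x,S)$ with fixed field $\mathbb K(x)$. It satisfies

$$\delta^*=-\delta,\qquad \pi(y)=\frac A\delta\,(y-y^*),\qquad p_k=\frac A\delta\,(q_k-q_k^*). \tag{6}$$

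Let $\mathcal O=\mathbb K[x]+\mathbb K[x]\,AS$. This is a ring contained in $\Lambda$ and containing $\delta$. As in the theory of binary quadratic forms,

$$\mathcal O\Lambda\subseteq\Lambda,\qquad A\,\Lambda\Lambda^*=\mathcal O, \tag{7}$$

where a product of modules is the module generated by the products of their elements. The inclusion follows from $AS^2=-BS-C$. For the equality, $A\Lambda\Lambda^*$ is generated by $A$, $AS$, $AS^*=-B-AS$ and $ASS^*=C$, and we use $\gcd(A,B,C)=1$. Since $\mathcal O\cap\mathbb K(x)=\mathbb K[x]$, the element $Ayy^*$ is a polynomial for every $y\in\Lambda$.

Define two integers by

$$g=\deg\delta-1,\qquad e=\deg A-\deg\delta,$$

so that $\deg\Delta=2g+2$. An index $k\ge0$ is *regular* if $2k\ge e$. From $q_k^*=q_k-p_k\delta/A$ we get, for regular $k$,

$$\deg q_k=-k-1,\qquad\deg q_k^*=k-e. \tag{8}$$

The nonzero polynomial $Aq_kq_k^*$ then has degree $g$, so $g\ge0$.

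## 3 Short Product Formulas

We allow a fixed multiplier $Q$. The question of the introduction is the case $Q=1$.

**Theorem 3.1.** *Let $(p_k)$ be an orthogonal basis over a field $\mathbb K$, and let $Q$ be a monic polynomial of degree $d$. The following are equivalent.*

1. *The number of terms of $Qp_ip_j$ is bounded independently of $i$ and $j$.*
2. *The total number of terms of $Qp_n^2$, $Qp_np_{n+1}$ and $Qp_{n+1}^2$ is bounded on an infinite set of integers $n$.*
3. *The basis is quadratic, and $\Delta$ divides both $2AQ$ and $BQ$.*

*In that case every $Qp_ip_j$ has at most $2w$ terms, where $w=e+2d$.*

For a quadratic basis, the admissible multipliers are thus the monic multiples of $\Delta/\gcd(\Delta,2A,B)$. We will use the series

$$\theta=\frac Q\delta=\frac{BQ}{\Delta}+\frac{2AQ}{\Delta}\,S.$$

The divisibility in condition 3 says precisely that $\theta\in\Lambda$. Note that $\theta^*=-\theta$ and $\deg(\theta A)=d+e$.

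Condition 1 clearly implies condition 2. We prove the other two implications in turn.

### 3.1 A Formula with Two Windows

**Proposition 3.2.** *Assume condition 3, and let $i,j$ be regular. Then*

$$Qp_ip_j=P^+_{ij}+P^-_{ij},\qquad P^+_{ij}=\pi(\theta Aq_iq_j),\qquad P^-_{ij}=-\pi(\theta Aq_iq_j^*),$$

*and both arguments of $\pi$ lie in $\Lambda$. Moreover:*

- *$P^+_{ij}$ is monic of degree $i+j+d$, and only indices $k>i+j+d-w$ occur in it;*
- *$P^-_{ij}=P^-_{ji}$, and only indices $k$ with $|i-j|-d\le k<|i-j|-d+w$ occur in it.*

*Proof.* Since $\theta=-\theta^*\in\Lambda^*$, relation (7) gives $\theta Aq_i\in\mathcal O$, and then $\theta Aq_iq_j\in\Lambda$. Likewise $Aq_iq_j^*\in\mathcal O$, so $\theta Aq_iq_j^*\in\Lambda$. By (6),

$$Qp_jq_i=\theta Aq_iq_j-\theta Aq_iq_j^*, \tag{9}$$

and applying $\pi$ gives the decomposition. The symmetry of $P^-$ follows from $(\theta Aq_iq_j^*)^*=-\theta Aq_jq_i^*$ and $\pi(y^*)=-\pi(y)$.

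Assume $s=i-j\ge0$. By (8), the series $\theta Aq_iq_j^*$ has degree $d-s-1$, and its conjugate has degree $d+s-1$. Rule (4) shows that only indices $k\ge s-d$ occur in $P^-_{ij}$. Formula (6) gives

$$\deg P^-_{ij}\le e+d+s-1=s-d+w-1.$$

Since $2j\ge e$, this bound is less than $i+j+d$. So $P^+_{ij}=Qp_ip_j-P^-_{ij}$ is monic of degree $i+j+d$. Finally, $\theta Aq_iq_j$ has degree $d+e-i-j-2$. By (4), only indices $k\ge i+j+1-d-e=i+j+d-w+1$ occur in $P^+_{ij}$. ∎

In particular $w\ge1$, and $Qp_ip_j$ has at most $2w$ terms when both indices are regular. If $i$ is not regular, (2) gives at most $2(i+d)+1\le w$ terms. Thus condition 3 implies condition 1, with the stated bound.

### 3.2 From Few Terms to a Quadratic Equation

The matrix $(p_iq_j)$ has rank one. We show that a gap in the expansion of $Qp_ip_j$ makes $Qp_iq_j$ close to a simple element of $\Lambda$. The vanishing of a $2\times2$ minor then becomes an equation for $S$.

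**Lemma 3.3.** *Let $|i-j|\le1$ and $0\le l\le m$. Suppose that no index $k$ with $l\le k<m$ occurs in $Qp_ip_j$. Then there are polynomials $U,V$ of degree at most $l+d$ such that*

$$\deg(Qp_iq_j-U-VS)<-m.$$

*Proof.* Write $Qp_ip_j=V+V'$, where $V$ collects the terms of index less than $l$ and $V'$ those of index at least $m$. The series $Qp_iq_j$ lies in $\Lambda$, has degree at most $d$, and is sent to $V+V'$ by $\pi$. So it equals $U_0+\{VS\}+\{V'S\}$, where $U_0$ is a polynomial of degree at most $d$. Now $\{VS\}$ differs from $VS$ by a polynomial of degree less than $l$, and $\deg\{V'S\}<-m$ by (3). ∎

Write $y_n\to0$ when $\deg y_n\to-\infty$. Nonzero series of distinct degrees are linearly independent over $\mathbb K$. This gives the following principle.

**(F)** *A sequence that tends to $0$ inside a fixed finite-dimensional $\mathbb K$-subspace of $\mathbb K((1/x))$ is eventually zero.*

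*Proof that condition 2 implies condition 3.* For each $n$ in the given infinite set, list the indices occurring in the three products. These lists have bounded length. After passing to a subsequence, they have the same length and each entry is either constant or tends to infinity. So there are a fixed $l$ and integers $m_n\to\infty$ such that no index in $[l,m_n)$ occurs. All limits below are along this subsequence.

Put $D=l+d$. For $i,j\in\{n,n+1\}$, Lemma 3.3 gives series $E_{ij}$ in the fixed finite-dimensional space $\{U+VS:\deg U,\deg V\le D\}$ such that

$$Qp_iq_j-E_{ij}\to0. \tag{10}$$

*Step 1: the basis is quadratic.* The four series $Qp_iq_j$ have degrees between $d-2$ and $d$, and their determinant is zero. So the $E_{ij}$ are eventually nonzero, and their determinant tends to $0$. This determinant also lies in a fixed finite-dimensional space. By (F), for large $n$,

$$E_{n,n}\,E_{n+1,n+1}=E_{n,n+1}\,E_{n+1,n}. \tag{11}$$

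Suppose that $1,S,S^2$ are linearly independent over $\mathbb K(x)$. Then (11) remains true when $S$ is replaced by an indeterminate $Y$. Its four factors are nonzero polynomials of degree at most one in $Y$. By unique factorization in $\mathbb K(x)[Y]$, the factor $E_{n,n}$ is proportional over $\mathbb K(x)$ to $E_{n,n+1}$ or to $E_{n+1,n}$. Comparing coefficients, we get nonzero polynomials $u,v$ of degree at most $D$ with

$$uE_{n,n}+vE_{n,n+1}=0\qquad\text{or}\qquad uE_{n,n}+vE_{n+1,n}=0.$$

We may assume that the same alternative holds for all $n$. By (10),

$$Qp_n(uq_n+vq_{n+1})\to0\qquad\text{or}\qquad Qq_n(up_n+vp_{n+1})\to0. \tag{12}$$

Let $n>D$ and $f=up_n+vp_{n+1}$. Then $f\ne0$, because $p_n$ and $p_{n+1}$ are coprime. By (2), the indices occurring in $f$ lie between $n-D$ and $n+D+1$. Hence $\deg f\ge n-D$. The series $uq_n+vq_{n+1}$ lies in $\Lambda$ and is sent to $f$ by $\pi$, so (3) shows that its degree is at least $-n-D-2$. Both expressions in (12) therefore have degree at least $-D-2$. This contradiction shows that the basis is quadratic.

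*Step 2: $\theta\in\Lambda$.* For $i,j\in\{n,n+1\}$, put $\gamma_{ij}=Aq_i^*q_j\in\mathcal O$. As in (9), formula (6) gives

$$Qp_iq_j=\theta Aq_iq_j-\theta\gamma_{ij}. \tag{13}$$

Since $\theta Aq_iq_j\to0$, relation (10) gives $\theta\gamma_{ij}+E_{ij}\to0$.

For regular $n$, both $\gamma_{ij}$ and $\gamma_{ij}^*$ have degree at most $g+1$, by (8). Write $\gamma_{ij}=U+VAS$. Then $V\delta=\gamma_{ij}-\gamma_{ij}^*$, so $V$ is constant and $U$ has bounded degree. The $\gamma_{ij}$ thus lie in a fixed finite-dimensional space. By (F), for large $n$ we have $\theta\gamma_{ij}=-E_{ij}\in\Lambda$ for all four pairs.

Since $q_n,q_{n+1}$ is a basis of $\Lambda$, the four $\gamma_{ij}$ generate $A\Lambda\Lambda^*=\mathcal O$, which contains $1$. Hence $\theta\in\Lambda$. This completes the proof of Theorem 3.1. ∎

For a quadratic basis, failure of the divisibility forces a linear number of terms.

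**Proposition 3.4.** *If the basis is quadratic and condition 3 fails for $Q$, then $Qp_n^2$, $Qp_np_{n+1}$ and $Qp_{n+1}^2$ together have $\Omega(n)$ terms.*

*Proof.* Let $n$ be regular. Since $\theta\notin\Lambda$, some pair $i,j\in\{n,n+1\}$ has $\theta\gamma_{ij}\notin\Lambda$. Suppose that no index in $[l,m)$ occurs in $Qp_ip_j$, where $0\le l\le m\le2n-d-e$. With $U,V$ as in Lemma 3.3, the series $y=\theta\gamma_{ij}+U+VS$ is nonzero.

By (13) we have $\deg y<-m$. By its definition, $\deg y^*\le l+O(1)$. Also $\delta y\in\Lambda$, so $A(\delta y)(\delta y)^*$ is a nonzero polynomial, of degree at most $l-m+O(1)$. Therefore $m-l=O(1)$, with a constant depending only on the basis and on $Q$. All gaps below $2n-d-e$ thus have bounded length. ∎

**Remark 1.** The square $p_n^2$ alone would not suffice in condition 2. For $\lambda>2$, the orthogonal polynomials of the balanced measure on the Julia set of $x^2-\lambda$ include the iterates of this map [5]. They satisfy $p_{2^k}^2=p_{2^{k+1}}+\lambda$. The measure is supported on a Cantor set, so its Stieltjes series is not quadratic.

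## 4 Reduction to the Monomial Basis

Fix a quadratic basis and a monic $Q$ satisfying condition 3. Constants in $O(\cdot)$ may depend on both. We want the expansion of $ab$, where

$$a=\sum_{i<n}a_ip_i,\qquad b=\sum_{j<n}b_jp_j.$$

### 4.1 The Direct Approach

We group the terms of Proposition 3.2 by the sum and by the difference of their indices. Put

$$F_s=\sum_{i+j=s}a_ib_j\,q_iq_j,\qquad G_s=\sum_{i-j=s}a_ib_j\,q_iq_j^*,$$

where $i$ and $j$ run over regular indices less than $n$. Then

$$Qab=\sum_s\pi(\theta AF_s)-\sum_s\pi(\theta AG_s)+\sum_{i\text{ or }j\text{ not regular}}a_ib_j\,Qp_ip_j. \tag{14}$$

The last sum has $O(n)$ summands. The recurrence expands each of them in $O(1)$ operations.

Once $Qab$ is known, we recover $ab$ in $O(n)$ operations. Indeed, by (2), $Qp_k$ is $p_{k+d}$ plus at most $2d$ lower terms, so back substitution from the top index applies.

Each summand of the first two sums lies in a known window of $w$ consecutive indices. It remains to compute these windows.

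### 4.2 Complexity over an Arbitrary Field

**Theorem 4.1.** *Fix a quadratic basis over any field. Given its recurrence coefficients up to index $2n+O(1)$, one can multiply two polynomials of degree less than $n$ in this basis in*

$$\tfrac32\,w(w+1)\,\mathsf M(n)+O(n)$$

*operations. No precomputation depending on $n$ is needed.*

*Proof.* For a series with a specified degree bound $\sigma$, call the coefficients of $x^\sigma,\dots,x^{\sigma-w+1}$ its *head*. We use the bounds that follow from (8). The head of a product is determined by the heads of its factors.

*Heads of the basis functions.* The recurrence gives the head of each successive $p_k$ in $O(1)$ operations. Dividing (5) by $p_kp_{k+1}$ and summing, we get

$$q_k=p_k\sum_{t\ge k}\frac{h_t}{p_tp_{t+1}}.$$

Only the terms with $t<k+w$ affect the head. We also have $q_k^*=q_k-p_k\delta/A$. So the heads of all $q_k$, and of all $q_k^*$ with $k$ regular, are obtained for $k\le 2n+d$ in $O(n)$ operations.

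*Heads of $F_s$ and $G_s$.* Write $q_i=\sum_{t\ge0} u_{i,t}\,x^{-i-1-t}$. For $0\le r<w$, entry $r$ of the head of $F_s$ is

$$\sum_{t+t'=r}\ \sum_{i+j=s}(a_iu_{i,t})(b_ju_{j,t'}).$$

For a fixed pair $(t,t')$, one monomial product gives the inner sum for all $s$. There are $w(w+1)/2$ pairs. The heads of the $G_s$ need as many products, using the coefficients of $q_j^*$ and reversing the second operand.

We use $G_s$ only for $s\ge0$. Since $P^-$ is symmetric, the terms of (14) with $s<0$ are obtained by exchanging $a$ and $b$. This takes a third group of $w(w+1)/2$ products.

*From heads to windows.* Take either $y=\theta AF_s$ and $m=s+1-d-e$, or $y=\theta AG_s$ with $s\ge0$ and $m=s-d$. By Proposition 3.2 and its proof, $y\in\Lambda$, $\deg y\le-m-1$ and $\deg\pi(y)<m+w$. By (3),

$$\{y\}=\sum_{\max(m,0)\le k<m+w}c_kq_k,$$

where the $c_k$ are the coefficients of $\pi(y)$. Comparing the coefficients of $x^{-k-1}$ for these $k$ gives a triangular system of size at most $w$, with diagonal entries $h_k\ne0$. It involves only the heads of $y$ and of the $q_k$. Each window thus costs $O(1)$ operations, and Section 4.1 finishes the computation. ∎

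The classification also tells us how far this kind of method can go. Consider algorithms that apply a linear map to $a$ and another to $b$, multiply the resulting operands in pairs in monomial basis, and apply a linear map to the products. Call such a family of algorithms *direct* if the three matrices have at most $c$ nonzero entries per column, with $c$ independent of $n$. The algorithm of [11] is direct.

**Corollary 4.2.** *Let $Q$ be monic. An orthogonal basis admits a direct algorithm for $(a,b)\mapsto Qab$ if and only if condition 3 of Theorem 3.1 holds.*

*Proof.* On input $p_i,p_j$, a direct algorithm returns at most $c^3$ terms, so condition 1 holds. Conversely, the computation of (14) above is direct. The terms with a given nonregular index come from a product of a constant by a polynomial, and each of them affects at most $w$ outputs. ∎

### 4.3 Special Case of Real or Complex Coefficients

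The series $F_s$ and $G_s$ lie in spaces whose dimension is bounded in terms of $\Delta$ alone. With $i,j$ regular, put

$$V_s^+=\operatorname{span}_{\mathbb K}\{q_iq_j:i+j=s\},\qquad V_s^-=\operatorname{span}_{\mathbb K}\{q_iq_j^*:i-j=s\}.$$

**Lemma 4.3.** *Each of these spaces has dimension at most $g+1$.*

*Proof.* Let $V\ne0$ be one of them. It lies in the module $\mathcal N=\Lambda\Lambda$ or $\mathcal N=\Lambda\Lambda^*$. In both cases (7) gives $A^2\mathcal N\mathcal N^*\subseteq\mathcal O$. For $y\in\mathcal O$ we have $y-y^*\in\delta\,\mathbb K[x]$. Hence, for $f,f'\in\mathcal N$, both

$$A^2ff^*\qquad\text{and}\qquad[f,f']:=\frac{A^2}{\delta}\,(ff'^*-f^*f')$$

are polynomials.

By (8), the generators of $V$ have a common degree $\sigma$, their conjugates have a common degree $\tau$, and $\sigma+\tau=-2e-2$. Therefore $A^2f_0f_0^*$ has degree $2g$ for any generator $f_0$, and $\deg[f_0,f]\le g-1$ for all $f\in V$.

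Fix a generator $f_0$. The module $\mathcal N\cap\mathbb K(x)f_0$ is finitely generated and torsion-free of rank one, so it equals $\mathbb K[x]f_1$ for some $f_1$. Write $f_0=uf_1$ and $t=\deg u$. Since $u^2$ divides $A^2f_0f_0^*$, we have $t\le g$.

Consider the linear map $f\mapsto[f_1,f]$ on $V$. Its values are polynomials of degree at most $g-1-t$, so its rank is at most $g-t$. If $f$ is in its kernel, then $f/f_1$ is fixed by $*$, so $f=vf_1$ with $v\in\mathbb K[x]$. The bound $\deg f\le\sigma$ gives $\deg v\le t$. Thus $\dim V\le(g-t)+(t+1)=g+1$. ∎

Now let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\rho$ exceed the moduli of all roots of $A\Delta$. Since $S=(\delta-B)/(2A)$ and $\delta^2=\Delta$, the series $q_k$ and $q_k^*$ converge for $|x|>\rho$.

We can choose real points $\xi_0,\dots,\xi_g>\rho$ such that evaluation at these points is injective on every $V_s^\pm$. Indeed, let $f_0,\dots,f_r$ be a basis of one such space, so $r\le g$. These functions are linearly independent on $(\rho,\infty)$. Hence $\det(f_k(\xi_l))_{0\le k,l\le r}$ is a nonzero analytic function of the points, and it vanishes only on a set of measure zero. There are countably many spaces, so almost every choice works.

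Consequently there are $w\times(g+1)$ matrices $R_s^\pm$ which, for $f\in V_s^\pm$, send $(f(\xi_0),\dots,f(\xi_g))$ to the window of coefficients of $\pi(\theta Af)$. We precompute them, together with the values $q_k(\xi_l)$ and $q_k^*(\xi_l)$.

---

**Algorithm `PM-Quadratic`**

**Input:** $a=\sum_{i<n}a_ip_i$ and $b=\sum_{j<n}b_jp_j$.

**Output:** the expansion of $ab$ in the basis $(p_k)$.

1. For $l=0,\dots,g$, form the following sums over regular indices:
$$\bar a_l=\sum_i a_iq_i(\xi_l)z^i,\qquad\bar b_l=\sum_j b_jq_j(\xi_l)z^j,\qquad\bar r_l=\sum_j b_jq_j^*(\xi_l)z^{n-1-j}.$$
2. Compute the monomial products $\bar a_l\bar b_l$ and $\bar a_l\bar r_l$.
3. Initialize $c$ with the last sum in (14).
4. For $0\le s\le2n-2$, apply $R_s^+$ to the coefficients of $z^s$ in the $\bar a_l\bar b_l$, and add the result to $c$.
5. For $|s|<n$, apply $R_s^-$ to the coefficients of $z^{n-1+s}$ in the $\bar a_l\bar r_l$, and subtract the result from $c$.
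6. Return $c/Q$.

---

**Theorem 4.4.** *Fix a quadratic basis over $\mathbb R$ or $\mathbb C$. Using $O(n)$ precomputed constants that do not depend on the inputs, `PM-Quadratic` multiplies two polynomials of degree less than $n$ in*

$$(\deg\Delta)\,\mathsf M(n)+O(n)$$

*operations.*

*Proof.* The coefficients read in steps 4 and 5 are $F_s(\xi_l)$ and $G_s(\xi_l)$. So $c=Qab$ after step 5, by (14). Step 2 makes $2g+2=\deg\Delta$ products of polynomials of degree less than $n$. All other steps cost $O(n)$. ∎

### 4.4 Examples and Comparison with Conversions

We work over $\mathbb R$ and normalize all measures to have mass one.

**Chebyshev polynomials.** For the first kind, $(x^2-1)S^2-1=0$. Here $g=0$, $e=1$ and $Q=1$, so each window in Proposition 3.2 is a single index. Up to scaling, we recover (1) and the two products of [11]. For the second kind, $S^2-4xS+4=0$. Again $g=0$, but the smallest multiplier is $Q=x^2-1$.

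**Short formulas on several intervals.** Let $R$ be a monic polynomial of degree $2g+2$ with simple real roots. The set $I=\{R\le0\}$ is a union of $g+1$ intervals. Let $W$ be a real polynomial with no zero on $I$ and an odd number of zeros in each gap, counted with multiplicity. Consider the Bernstein–Szegő measure

$$\frac{dx}{|W(x)|\sqrt{|R(x)|}}\quad\text{on } I. \tag{15}$$

The function $1/\sqrt R$ is a constant multiple of the Cauchy transform of $\pm dx/\sqrt{|R|}$, with signs alternating from one interval to the next. The signs of $W$ alternate in the same way. So $\{WS\}=WS-V$ satisfies $\tilde R\,(WS-V)^2=1$, where $V$ is a polynomial and $\tilde R$ is a constant multiple of $R$.

Since $S$ extends analytically to the complement of $I$, this equation shows that $W$ divides $\tilde RV^2-1$. We obtain

$$\tilde RW\,S^2-2\tilde RV\,S+\frac{\tilde RV^2-1}{W}=0,\qquad\Delta=4\tilde R.$$

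The coefficients are coprime because $\Delta$ is squarefree. Condition 3 holds with $Q=1$, and $e=g+1+\deg W$. For example, on any two intervals, with $W=x-x_0$ and $x_0$ in the gap, every product $p_ip_j$ has at most six terms.

**Akhiezer polynomials.** With the same $R$, let $N$ be the monic polynomial whose roots are the right endpoints of the first $g$ intervals. The Akhiezer weight is $|N|/\sqrt{|R|}$ on $I$ [4]. Its Stieltjes series is $N/\sqrt R$, so

$$(R/N)\,S^2-N=0,\qquad\Delta=4R,\qquad e=1.$$

The smallest multiplier is $Q=N$. For $g\ge1$, Proposition 3.4 shows that some products $p_ip_j$ have a linear number of terms. However, every $Np_ip_j$ has at most $4g+2$ terms.

**Legendre, Hermite and Laguerre polynomials.** The Legendre series is $\frac12\log\frac{x+1}{x-1}$, and the other two series diverge. None is quadratic, so none of these bases has a direct algorithm, whatever the multiplier.

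Table 1 summarizes these examples.

*Table 1. Cost of multiplication in degree less than $n$. The last column omits $O(n)$.*

| Basis | Terms in $p_ip_j$ | By conversion [7, 8] | `PM-Quadratic` |
|---|---|---|---|
| Chebyshev, first kind | $\le2$ | $O(\mathsf M(n))$ | $2\mathsf M(n)$, as in [11] |
| Chebyshev, second kind | unbounded | $O(\mathsf M(n))$ | $2\mathsf M(n)$ |
| Measure (15), $g\ge1$ | $\le2(g+1+\deg W)$ | $O(\mathsf M(n)\log n)$ | $(2g+2)\mathsf M(n)$ |
| Akhiezer, $g\ge1$ | unbounded | $O(\mathsf M(n)\log n)$ | $(2g+2)\mathsf M(n)$ |
| Legendre, Hermite, Laguerre | unbounded | $O(\mathsf M(n))$ | does not apply |

## 5 A Note on the Opposite Reduction

The equivalence between Chebyshev and monomial multiplication proved in [11] extends to all quadratic bases.

**Theorem 5.1.** *Fix a quadratic basis over any field, with its recurrence coefficients given. Multiplication in this basis and multiplication in monomial basis, in degree less than $n$, reduce to each other with $O(1)$ calls and $O(n)$ other operations.*

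*Proof.* One direction is Theorem 4.1. For the other, suppose that we must multiply $\sum_{i<n}a_iz^i$ by $\sum_{j<n}b_jz^j$. Put

$$\tilde a=\sum_{i<n}a_i\,p_{w(n+i)},\qquad\tilde b=\sum_{j<n}b_j\,p_{w(n+j)}.$$

All these indices are regular, because $w\ge\max(e,1)$. One call in degree less than $2wn$ gives $\tilde a\tilde b$, and $O(n)$ more operations give $Q\tilde a\tilde b$.

For $0\le k\le2n-2$, consider the coefficient of index $w(2n+k)+d$ in $Q\tilde a\tilde b$. By Proposition 3.2, the parts $P^-$ involve only indices less than $wn$, so they do not contribute. The window of the part $P^+$ coming from $a_ib_j$ has length $w$ and ends at $w(2n+i+j)+d$. It contains our index only when $i+j=k$, and its coefficient there is $1$. The coefficient is therefore $\sum_{i+j=k}a_ib_j$, as required.

To use calls in degree less than $n$ only, first cut the inputs into $O(1)$ blocks of length at most $\lfloor n/(2w)\rfloor$. The cases $n<2w$ take $O(1)$ operations. ∎

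## 6 Conclusion

Among orthogonal bases, a product formula with boundedly many terms forces a quadratic equation for the Stieltjes series. That equation in turn gives a multiplication by a bounded number of convolutions. Allowing one division by a fixed polynomial extends the method exactly to the quadratic bases.

Our costs count exact field operations. We have not implemented the algorithms or studied their numerical stability, which will depend on the evaluation points and on the division by $Q$. We also do not claim that $\deg\Delta$ is the least possible number of products.

The proofs use orthogonality through the functions $q_k$. It remains open whether every basis with $\deg p_k=k$ and a bounded product formula admits a multiplication in $O(\mathsf M(n))$ operations.
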